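\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\sprod}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title{Analog Compressed Sensing without Separation}
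\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the central theorem of discrete compressed sensing holds for analog signals. The signals lie in a weighted Fock space on $\C^d$, for any weight whose Levi form is bounded above and below by positive constants. A signal is sparse if it is a sum of $s$ kernel functions, with arbitrary complex coefficients and arbitrarily close centers. Every matrix with the restricted isometry property of order $Cs$, applied to samples of the signal, allows one convex program to recover all sparse signals exactly, with the classical error bounds under noise and approximate sparsity. For centers in a ball of radius $R\ge\sqrt s$, this takes on the order of $s\log(2+R^{2d}/s)$ measurements, which is optimal. The program minimizes a trace norm equivalent to the atomic norm. The atomic norm itself can fail for $s=2$ with any finite number of measurements. As an application, one echo of a random radar waveform with time-bandwidth product $L$ suffices to recover every scene of up to $cL/\log^4L$ targets, however they are placed.
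\end{abstract}

\section{Introduction}

Compressed sensing recovers every $s$-sparse vector in $\C^N$ from about $s\log(eN/s)$ linear measurements, by a convex program and with an error proportional to the noise \cite{CRT,FR}. The positions of the nonzero entries play no role. Many signals, however, are short sums of elements of a dictionary indexed by a continuum, and the general recovery theory for them requires the indices to be well separated.

Consider two radar targets with almost the same range and velocity, whose reflections have opposite phases. If $K_x$ is the echo of a Gaussian pulse from a target at the point $x$ of the time-frequency plane, the received signal is a multiple of
\begin{equation}\label{eq:dipole}
(K_r-K_{-r})/2r .
\end{equation}
As $r\to0$, the coefficients blow up and can no longer be estimated in noise. The signal itself converges to the first Hermite function. So the instability of the parameters is no reason to give up on recovering the signal.

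In this paper we show that, in a large class of reproducing kernel Hilbert spaces, such signals can be recovered with the same matrices and the same error bounds as sparse vectors.

\subsection{Desiderata for Unseparated Signals}

Bodmann, Flinth and Kutyniok \cite{BFK} proposed to model analog signals in a Hilbert space $\calH$ with unit-norm kernel functions $K_x$. An approximately sparse signal has the form
\begin{equation}\label{eq:model}
f=\sum_{j=1}^s c_jK_{x_j}+K*\mu_c,\qquad K*\mu=\int K_x\,d\mu(x),
\end{equation}
where the complex measure $\mu_c$ is small. It is to be recovered from data $b$ with $\norm{Mf-b}\le\epsilon$, by a convex program posed in $\calH$ itself. The role of the $\ell_1$-norm is played by the \emph{atomic norm}
\[
\norm f_A=\inf\{\norm\mu_{TV}:K*\mu=f\}.
\]
To match the discrete theory, a result in this model should meet four requirements.
\begin{itemize}
\item[(R1)] \emph{No separation.} One measurement operator $M$ works for all coefficients and all centers in a given region.
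\item[(R2)] \emph{Standard measurements.} The matrices of discrete compressed sensing can be used as they are.
\item[(R3)] \emph{Optimal compression.} On the order of $s\log(2+V/s)$ measurements suffice, where $V$ is the volume of the region.
\item[(R4)] \emph{Classical error bounds.} The reconstruction $f_*$ obeys
\begin{equation}\label{eq:goal}
\norm{f-f_*}+\frac{\norm{f-f_*}_A}{\sqrt s}\le C\Big(\frac{\norm{\mu_c}_{TV}}{\sqrt s}+\epsilon\Big).
\end{equation}
\end{itemize}
It is observed in \cite[Section 3.3]{BFK} that no such bound can hold for the underlying measures in total variation. The estimate \eqref{eq:goal} concerns the signals, and this obstruction does not apply to it.

\subsection{Related Work}

Total variation minimization recovers separated spikes from Fourier data \cite{CFG,TBSR}. The paper \cite{BFK} extends the method of dual certificates to reproducing kernel Hilbert spaces, and \cite{PKP} obtains nearly linear sample complexity for general kernels. These results need separation, so they do not meet (R1). For positive coefficients separation can sometimes be dropped \cite{SRR}, but this excludes \eqref{eq:dipole}.

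More is known for sums of exponentials, where one can minimize the trace norm of a Hankel matrix \cite{CC}. Cai, Qu, Xu and Ye \cite{CQXY} showed that $O(s\log^2N)$ scaled Gaussian measurements recover a fixed sum of $s$ exponentials of length $N$ without separation; see also \cite{XYD}. A lifted restricted isometry property with the same number of measurements is proved in \cite{WCXY}. These are the recovery results closest to ours. They concern exponentials, and their compression rates rely on Gaussian matrices, so they do not give (R2) or (R3). The idea of estimating an exponential sum without estimating its frequencies also underlies \cite{CKPS,Ost}.

Our regularizer has its origin in operator theory. Janson, Peetre and Rochberg \cite{JPR} showed that the Schatten norms of a Hankel form on Bargmann space are equivalent to the $L^p$-norms of its symbol. The corresponding fact for Hardy space was used in system identification in \cite{SBTR}, and Hankel matrices give lower bounds for approximation by coherent states in \cite{CoCh}. Our condition on the measurements is a local form of the width property of \cite{KT,CM}.

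For radar with a random waveform of time-bandwidth product $L$, all scenes with $cL/\log^4L$ targets on a grid can be recovered \cite{KMR}. Off the grid, \cite{HMS} recovers a fixed scene with $cL/\log^3L$ separated targets and random signs.

\subsection{Our Contribution}

We meet (R1)--(R4) in every weighted Fock space whose weight has Levi form between two positive constants (Theorems \ref{th:fock}--\ref{th:count}). This class contains the Bargmann space used in \cite{BFK}, and it covers the Gaussian kernel on $\R^d$. In general its kernels have no closed form and no symmetry.

We map $\calH$ linearly to a space of matrices so that kernel functions become matrices of rank one, and we minimize the trace norm. Two facts make this work. The first is that the trace norm controls the atomic norm, which we derive from the Ohsawa--Takegoshi extension theorem. The second is that the span of $s$ kernel functions is concentrated within distance $C\sqrt s$ of their centers, whatever cancellations occur. The change of norm is needed: in Bargmann space, atomic norm minimization fails on some $2$-sparse signal for every finite set of measurements (Proposition \ref{prop:fail}).

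For radar we reach the sparsity level $cL/\log^4L$ of \cite{KMR}, uniformly over all scenes in the whole time-frequency plane (Theorem \ref{th:radar}). This includes a two-sided quantitative form of the linear independence of time-frequency shifts for a random window. Such independence was conjectured for all windows in \cite{HRT}, but it fails for some Schwartz functions \cite{FPVV}.

As in \cite{BFK}, we do not discuss the numerical solution of the infinite dimensional program. Our radar result uses the whole echo, whereas \cite{HMS} uses $L$ samples of it. We do not treat the sinc kernel or arbitrary deterministic windows.

\subsection{Outline}

Section \ref{sec:lift} constructs the lifted norms. Section \ref{sec:rec} proves the recovery guarantees. Section \ref{sec:app} applies them to discrete measurement matrices and to radar.

\section{Reproducing Kernel Hilbert Spaces and Lifted Norms}\label{sec:lift}

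\subsection{Weighted Fock Spaces Revisited}

Let $\calX$ be a locally compact, second countable metric space. Let $\calH$ be a separable Hilbert space of functions on $\calX$ with $f(x)=\sprod{f,K_x}$, where $x\mapsto K_x$ is continuous and $\norm{K_x}=1$. We write $\calH_A$ for the elements of finite atomic norm. We assume that $\norm f^2=\int|f|^2d\nu$ for a Radon measure $\nu$, to which all $L^p$-norms refer. For $u\in L^1\cap L^2$, the function $K*(u\nu)$ is the orthogonal projection of $u$ onto $\calH$. Hence $f=K*(f\nu)$ for $f\in\calH\cap L^1$, and
\begin{equation}\label{eq:basic}
\norm{K*(u\nu)}\le\norm u_{L^2},\qquad \norm f\le\norm f_A\le\norm f_{L^1}.
\end{equation}

\begin{definition}
A real function $\varphi\in C^2(\C^d)$ is \emph{admissible} if its Levi form satisfies $aI\le(\partial_j\bar\partial_k\varphi)_{j,k}\le a'I$ everywhere, for some $0<a\le a'$. The space $\calF_\varphi$ consists of the entire functions with $\norm F_\varphi^2=\int|F|^2e^{-\varphi}dz<\infty$. Its reproducing kernel is $\calK_\varphi$. Its unit-norm version is
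\[
\calH_\varphi=\{z\mapsto F(z)\calK_\varphi(z,z)^{-1/2}:F\in\calF_\varphi\},\qquad d\nu=\calK_\varphi(z,z)e^{-\varphi(z)}dz.
\]
\end{definition}

We use the standard kernel estimates \cite{Christ,Delin,SV}: there are $C,\gamma>0$, depending only on $d,a,a'$, such that
\begin{equation}\label{eq:kernel}
C^{-1}\le\calK_\varphi(z,z)e^{-\varphi(z)}\le C,\qquad |K_w(z)|\le Ce^{-\gamma|z-w|}.
\end{equation}
In particular, $\nu$ is comparable to Lebesgue measure. Unless stated otherwise, constants $c,C>0$ depend only on $d,a,a'$ and may change from line to line. For $\Omega\subset\C^d$ we put $\Omega_r=\{z:\dist(z,\Omega)\le r\}$.

\begin{example}
For $\varphi(z)=|z|^2$ we obtain the Bargmann space $\calB_d$, with $d\nu=\pi^{-d}dz$ and
\[
K_w(z)=\exp\big(i\im\sprod{z,w}-|z-w|^2/2\big).
\]
For real $z$ and $w$ this is the Gaussian kernel. The space $\calB_1$ has the orthonormal basis $e_j(z)=z^je^{-|z|^2/2}/\sqrt{j!}$, $j\ge0$. The unitary operators $W_wf(z)=e^{i\im(z\bar w)}f(z-w)$ satisfy
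\begin{equation}\label{eq:weyl}
W_wK_0=K_w,\qquad W_{u'}^*W_u=e^{i\im(u'\bar u)}W_{u-u'}.
\end{equation}
The Bargmann transform identifies $L^2(\R)$ with $\calB_1$, the Hermite functions with the $e_j$, and the time-frequency shifts, up to phase, with the $W_w$ \cite{Folland}.
\end{example}

\subsection{Lifted Norms on Reproducing Kernel Hilbert Spaces}

We regard operators on $\ell^2$ as infinite matrices and write $S_p$ for the Schatten classes. Thus $S_1$ is the trace class and $S_2$ is the Hilbert--Schmidt class.

\begin{definition}
Let $\omega\ge1$ be bounded and continuous, and let $\beta\ge1$. A \emph{lift} of $\calH$ with weight $\omega$ and constant $\beta$ is a bounded linear map $\Gamma:\calH\to S_2$ such that
\[
\Gamma K_x=\omega(x)\,k_xk_x^T
\]
for a continuous family of vectors $k_x\in\ell^2$ with $\norm{k_x}\le1$, and
\begin{itemize}
\item[(L1)] $\int|\sprod{p,k_x}|^2d\nu(x)\le\beta\norm p^2$ for all $p\in\ell^2$,
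\item[(L2)] $\int\omega|f|\,d\nu\le\beta\norm{\Gamma f}_{S_1}$ for all $f\in\calH$.
\end{itemize}
The \emph{lifted norm} is $\norm f_\Gamma=\norm{\Gamma f}_{S_1}$.
\end{definition}

Every $\Gamma f$ is a symmetric matrix, since the kernel functions span a dense subspace. By \eqref{eq:basic} and the triangle inequality,
\begin{equation}\label{eq:equiv}
\norm f_A\le\norm{\omega f}_{L^1}\le\beta\norm f_\Gamma,\qquad \norm{K*\mu}_\Gamma\le\int\omega\,d|\mu|.
\end{equation}
So the lifted norm is equivalent to the atomic norm, within a factor $\beta$ if $\omega=1$. Applying (L1) to the rows of $Y\in S_2$ gives
\begin{equation}\label{eq:bessel}
\int|\sprod{Y,k_xk_x^T}|^2d\nu(x)\le\int\norm{Y\bar k_x}^2d\nu(x)\le\beta\norm Y_{S_2}^2.
\end{equation}

\begin{example}\label{ex:root}
Suppose that $\sprod{k_x,k_y}^2=\sprod{K_x,K_y}$ and that (L1) holds. Then $K_x\mapsto k_xk_x^T$ extends to an isometry $\Gamma$. A singular value decomposition $\Gamma f=\sum\sigma_np_nq_n^T$ gives $f(x)=\sum\sigma_n\sprod{p_n,k_x}\sprod{q_n,k_x}$, so (L2) follows from (L1) by Cauchy--Schwarz. This is essentially the setting of \cite{JPR}. In $\calB_d$ we may take for $k_x$ the coefficient vector of $K_{x/\sqrt2}$, with $\beta=2^d$. For $d=1$, the lift is the weighted Hankel matrix
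\[
(\Gamma f)_{ij}=2^{-(i+j)/2}\binom{i+j}{i}^{1/2}\sprod{f,e_{i+j}}.
\]
\end{example}

A general admissible weight comes with no such square root of the kernel. We use instead the Ohsawa--Takegoshi theorem \cite{OT} in the following form, obtained by applying the version for hyperplanes in \cite{Oh} $d$ times.
\begin{itemize}
\item[(OT)] Let $\Psi$ be plurisubharmonic on $\C^d\times\C^d$ and let $\alpha>0$. If $F$ is entire and the right-hand side below is finite, there is an entire function $Y$ with $Y(z,z)=F(z)$ and
\[
\iint|Y(z,w)|^2e^{-\Psi(z,w)-\alpha|z-w|^2}dz\,dw\le C(d,\alpha)\int|F(z)|^2e^{-\Psi(z,z)}dz.
\]
\end{itemize}

\begin{proposition}\label{prop:lift}
Let $\varphi$ be admissible. There are $\kappa>0$ and $\beta\ge1$, depending only on $d,a,a'$, with the following property. If $\chi\ge0$ is a bounded $C^2$ function whose gradient and Levi form have norm at most $\kappa$ everywhere, then $\calH_\varphi$ has a lift with weight $\omega=e^\chi$ and constant $\beta$.
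\end{proposition}

\begin{proof}
Take $\kappa=\min(a,\gamma)/4$. The weight $\psi=\varphi/2+\chi$ is admissible with bounds $a/4$ and $a'$. Fix an orthonormal basis $(v_i)$ of $\calF_\psi$, and identify $p\in\ell^2$ with $p(z)=\sum p_iv_i(z)$. Likewise, $Y(z,w)=\sum Y_{ij}v_i(z)v_j(w)$ identifies $S_2$ unitarily with the Fock space on $\C^{2d}$ for the weight $\psi(z)+\psi(w)$. Define
\[
k_x=c_0\,e^{-\chi(x)/2}\calK_\varphi(x,x)^{-1/4}\big(\overline{v_i(x)}\big)_i .
\]
This is a multiple of the kernel function of $\calF_\psi$ at $x$. By \eqref{eq:kernel} for $\varphi$ and $\psi$, we can choose $c_0=c_0(d,a,a')>0$ so that $\norm{k_x}\le1$. Also $|\sprod{p,k_x}|^2\le C|p(x)|^2e^{-\psi(x)}$, which gives (L1).

For $Y\in S_2$, put
\[
(\mathcal RY)(x)=\sprod{Y,\omega(x)k_xk_x^T}=c_0^2\,Y(x,x)\,\calK_\varphi(x,x)^{-1/2}.
\]
The function $x\mapsto Y(x,x)$ is entire and $\omega$ is bounded. Hence \eqref{eq:bessel} shows that $\mathcal R$ maps $S_2$ boundedly into $\calH_\varphi$. Its adjoint $\Gamma=\mathcal R^*$ satisfies $\Gamma K_x=\omega(x)k_xk_x^T$.

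It remains to prove (L2). Fix $x$ and let $\rho_x(z)=(1+|z-x|^2)^{1/2}$. The Levi form of $\rho_x$ is at most $I/2$, and that of $|z-w|^2$ is at most $2I$. Therefore
\[
\Psi(z,w)=\psi(z)+\psi(w)-\kappa\rho_x(z)-\kappa\rho_x(w)-\tfrac a{16}|z-w|^2
\]
is plurisubharmonic. Let $F\in\calF_\varphi$ correspond to $K_x$. We have $|F(z)|^2e^{-\varphi(z)}\le Ce^{-2\gamma|z-x|}$ and $\chi(z)\ge\chi(x)-\kappa|z-x|$. Thus $\int|F(z)|^2e^{-\Psi(z,z)}dz\le C\omega(x)^{-2}$. By (OT), there is $Y_x\in S_2$ with $\mathcal RY_x=c_0^2K_x$ and
\[
\iint|Y_x(z,w)|^2e^{-\psi(z)-\psi(w)+\kappa\rho_x(z)+\kappa\rho_x(w)}dz\,dw\le C\omega(x)^{-2}.
\]
In particular, $c_0^2f(x)=\sprod{\Gamma f,Y_x}$. Let $\Gamma f=\sum\sigma_np_nq_n^T$ be a singular value decomposition. Cauchy--Schwarz gives
\[
\omega(x)|f(x)|\le C\sum_n\sigma_nN_x(p_n)N_x(q_n),\qquad N_x(p)^2=\int|p|^2e^{-\psi-\kappa\rho_x}dz.
\]
By Fubini's theorem, $\int N_x(p)^2d\nu(x)\le C\norm p^2$. Integrating in $x$ and using Cauchy--Schwarz again yields $\int\omega|f|\,d\nu\le C\sum\sigma_n$.
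\end{proof}

\section{Sparse Recovery by Lifted Norm Minimization}\label{sec:rec}

\subsection{Sparsity without Separation}

\begin{definition}
A function is \emph{$s$-sparse in $\Omega$} if it lies in the span of $\{K_y\}_{y\in T}$ for some $T\subset\Omega$ with $|T|\le s$. Given a lift, $P_T$ denotes the orthogonal projection of $\ell^2$ onto the span of $\{k_y\}_{y\in T}$.
\end{definition}

The coefficients of a sparse function can be arbitrarily large compared with its norm, as \eqref{eq:dipole} shows. Its atomic norm cannot.

\begin{proposition}\label{prop:bern}
Every $s$-sparse $f\in\calH_\varphi$ satisfies $\norm f_A\le C\sqrt s\norm f$.
\end{proposition}

\begin{proof}
Use the lift with $\chi=0$. By \eqref{eq:bessel}, its norm as a map into $S_2$ is at most $\sqrt\beta$. Since $\Gamma f$ has rank at most $s$, we get $\norm f_A\le\beta\norm{\Gamma f}_{S_1}\le\beta^{3/2}\sqrt s\norm f$.
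\end{proof}

The next lemma locates the span of finitely many kernel functions. It involves no distances between points of $T$.

\begin{lemma}\label{lem:local}
Let $\Gamma$ be one of the lifts of Proposition \ref{prop:lift}. If $T$ is finite, $x\notin T$ and $t=\sum_{y\in T}|x-y|^{-2}$, then $\norm{P_Tk_x}^2\le C\sqrt t$.
\end{lemma}

\begin{proof}
We may assume that $t$ is positive and small, in particular that $t\le a/8$. Identify $\ell^2$ with $\calF_\psi$ as before, and put $U=k_x/\norm{k_x}$. We construct a function that vanishes on $T$ and is almost parallel to $U$.

Let $0\le\vartheta\le1$ be a smooth cutoff that equals $1$ for $|z-x|\le t^{-1/2}$, vanishes for $|z-x|\ge2t^{-1/2}$, and has $|\nabla\vartheta|\le C\sqrt t$. The weight $\psi_t=\psi-t|z-x|^2$ has Levi form at least $aI/8$. H\"ormander's estimate \cite[Lemma 4.4.1]{Hor} gives a solution of $\bar\partial v=U\bar\partial\vartheta$ with
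\[
\norm v_{\psi_t}^2\le C\int|U|^2|\bar\partial\vartheta|^2e^{-\psi_t}dz\le Ct.
\]
By \eqref{eq:kernel}, we have $\int|z-x|^2|U|^2e^{-\psi}dz\le C$. Moreover, $e^{t|z-x|^2}\le1+Ct|z-x|^2$ on the support of $\vartheta$. The entire function $F=\vartheta U-v$ therefore satisfies
\[
\norm F_{\psi_t}\le1+C\sqrt t,\qquad\norm{F-U}_\psi\le C\sqrt t .
\]
Now form the product
\[
B(z)=\prod_{y\in T}(1-u_y(z))e^{u_y(z)},\qquad u_y(z)=\frac{\sprod{z-x,y-x}}{|y-x|^2}.
\]
It vanishes on $T$, and $B(x)=1$. Since $|(1-u)e^u|^2=(1-2\re u+|u|^2)e^{2\re u}\le e^{|u|^2}$, we have $|B(z)|^2\le e^{t|z-x|^2}$. So $FB$ is orthogonal to the range of $P_T$, and $\norm{FB}_\psi\le1+C\sqrt t$. As $FB$ and $F$ agree at $x$, we also have $|\sprod{FB,U}|=|\sprod{F,U}|\ge1-C\sqrt t$. Hence $\norm{(I-P_T)U}\ge1-C\sqrt t$, and the claim follows.
\end{proof}

Before turning to recovery, we show that the program of \cite{BFK} cannot meet (R1) with finitely many measurements. This remains so although we ask only for the signal and not for the measure.

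\begin{proposition}\label{prop:fail}
Let $\Omega\subset\C$ be open and nonempty, and let $M:\calB_1\to\C^m$ be bounded and linear. Then some $f$ that is $2$-sparse in $\Omega$ does not minimize $\norm g_A$ subject to $Mg=Mf$.
\end{proposition}

\begin{proof}
Suppose otherwise, and put $|y|_M=\inf\{\norm g_A:Mg=y\}$. Then $\norm f_A=|Mf|_M$ for all such $f$, and both sides are continuous in the atomic norm. The functions \eqref{eq:dipole} converge to $e_1$ in $L^1$, and the $W_w$ preserve the atomic norm. Hence the identity also holds for $f=W_we_1$ with $w\in\Omega$. By the Hahn--Banach theorem, there is $h_w$ in the range of $M^*$ with
\[
\sup|h_w|\le1,\qquad\sprod{W_we_1,h_w}=\norm{e_1}_A\ge1/\sup|e_1|=\sqrt e .
\]
The function $u=W_w^*h_w$ satisfies $|u|\le1$ and
\[
\sqrt e\le\sprod{u,e_1}=\frac{\sqrt e}{2\pi}\int_0^{2\pi}u(e^{i\theta})e^{-i\theta}d\theta .
\]
Thus $u(z)=z$ on the unit circle, and $u=\sqrt e\,e_1$ by the identity theorem. So the range of $M^*$ contains the functions $W_we_1(z)=(z-w)K_w(z)$ for all $w\in\Omega$. These are linearly independent, a contradiction.
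\end{proof}

\subsection{Main Sparse Recovery Result}

Let $\Gamma$ be a lift of $\calH$, and let $M$ be a bounded linear map from $\calH$ to a Hilbert space. We consider the convex program
\begin{equation}
\min_{g\in\calH}\norm g_\Gamma\quad\text{subject to}\quad\norm{Mg-b}\le\epsilon.\tag{$\calP_\Gamma$}
\end{equation}
The objective is weakly lower semicontinuous and dominates $\norm g/\beta$. Hence a solution exists whenever some $g\in\calH_A$ is feasible.

\begin{theorem}\label{th:main}
Let $\Omega\subset\calX$ and $s\ge1$. Assume that there are Borel sets $E_0\subset E\subset\calX$ and $\tau>0$ such that
\begin{itemize}
\item[(i)] $\omega=1$ on $E_0$, and $\norm{P_Tk_x}\le1/(16\beta)$ whenever $x\notin E_0$, $T\subset\Omega$ and $|T|\le s$;
\item[(ii)] $\norm h_{L^2(E)}\le\tau\norm{Mh}+\norm h_A/(16\beta^2\sqrt s)$ for all $h\in\calH_A$.
\end{itemize}
If $f_0$ is $s$-sparse in $\Omega$, then for all $h\in\calH_A$,
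\begin{equation}\label{eq:cone}
\norm{f_0+h}_\Gamma\ge\norm{f_0}_\Gamma+\tfrac12\norm h_\Gamma-4\beta\tau\sqrt s\norm{Mh}.
\end{equation}
In particular, $f_0$ is the unique solution of $(\calP_\Gamma)$ with $b=Mf_0$ and $\epsilon=0$.
\end{theorem}

\begin{proof}
Let $T$ be the set of centers of $f_0$, and write $P=P_T$, $Q=I-P$ and $H=\Gamma h$. Since $h=K*(h\nu)$, we have $H=H_0+H_1$ with
\[
H_0=\int_{E_0}h(x)k_xk_x^Td\nu(x),\qquad H_1=\int_{\calX\setminus E_0}\omega(x)h(x)k_xk_x^Td\nu(x).
\]
By \eqref{eq:bessel} and duality, $\norm{H_0}_{S_2}\le\beta\norm h_{L^2(E)}$. As $P$ has rank at most $s$, (ii) and \eqref{eq:equiv} give
\[
\norm{PH_0}_{S_1}\le\beta\sqrt s\norm h_{L^2(E)}\le\beta\tau\sqrt s\norm{Mh}+\tfrac1{16}\norm h_\Gamma.
\]
By (i) and (L2), $\norm{PH_1}_{S_1}\le\norm{\omega h}_{L^1}/(16\beta)\le\frac1{16}\norm h_\Gamma$. Hence
\begin{equation}\label{eq:PH}
\norm{PH}_{S_1}\le\beta\tau\sqrt s\norm{Mh}+\tfrac18\norm h_\Gamma.
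\end{equation}

We finish with the usual splitting from low-rank recovery \cite{RFP}. We have $H-QHQ^T=PH+QHP^T$. Since $H$ is symmetric, this has trace norm at most $2\norm{PH}_{S_1}$. The matrices $\Gamma f_0=P(\Gamma f_0)P^T$ and $QHQ^T$ have orthogonal row spaces and orthogonal column spaces, so their trace norms add. Therefore
\begin{align*}
\norm{f_0+h}_\Gamma&\ge\norm{f_0}_\Gamma+\norm{QHQ^T}_{S_1}-2\norm{PH}_{S_1}\\
&\ge\norm{f_0}_\Gamma+\norm h_\Gamma-4\norm{PH}_{S_1}.
\end{align*}
Inserting \eqref{eq:PH} proves \eqref{eq:cone}.
\end{proof}

\subsection{Stability and Robustness}

\begin{theorem}\label{th:stable}
Assume (i) and (ii). Let $f$ have the form \eqref{eq:model} with all $x_j\in\Omega$, let $\norm{Mf-b}\le\epsilon$, and put $\sigma=\int\omega\,d|\mu_c|$. Every solution $f_*$ of $(\calP_\Gamma)$ satisfies
\[
\norm{f-f_*}_A\le4\beta\sigma+16\beta^2\tau\sqrt s\,\epsilon,\qquad\norm{f-f_*}_{L^2(E)}\le\sigma/\sqrt s+3\tau\epsilon.
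\]
If $\omega\ge\sqrt s$ outside $E$, then also $\norm{f-f_*}\le5\beta\sigma/\sqrt s+19\beta^2\tau\epsilon$.
\end{theorem}

\begin{proof}
Let $f_0=f-K*\mu_c$ and $h=f_*-f$. Then $\norm{Mh}\le2\epsilon$. By minimality and \eqref{eq:equiv},
\[
\norm{f_0+h}_\Gamma\le\norm{f_*}_\Gamma+\sigma\le\norm f_\Gamma+\sigma\le\norm{f_0}_\Gamma+2\sigma.
\]
Now \eqref{eq:cone} gives $\norm h_\Gamma\le4\sigma+16\beta\tau\sqrt s\,\epsilon$. The first estimate follows from \eqref{eq:equiv}, even with $\norm{\omega h}_{L^1}$ on the left. The second then follows from (ii). For the third, split $h=K*(h\nu)$ into the integrals over $E$ and its complement. By \eqref{eq:basic},
\[
\norm h\le\norm h_{L^2(E)}+\norm h_{L^1(\calX\setminus E)}\le\norm h_{L^2(E)}+\norm{\omega h}_{L^1}/\sqrt s.\qedhere
\]
\end{proof}

\begin{remark}
Condition (ii) is necessary for any method, up to a constant factor in the sparsity. Suppose that some reconstruction map achieves $\norm{f-f_*}_{L^2(E)}\le B(\norm{\mu_c}_{TV}/\sqrt{s'}+\epsilon)$ for all signals \eqref{eq:model} with $s'$ terms. Apply this with $b=0$ and $\epsilon=\norm{Mh}$, first to $f=0$ and then to $f=h$. We get $\norm h_{L^2(E)}\le2B\norm{Mh}+B\norm h_A/\sqrt{s'}$, which gives (ii) once $s'\ge(16\beta^2B)^2s$.
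\end{remark}

In weighted Fock spaces, condition (i) can always be arranged, and only the condition on the measurements remains.

\begin{theorem}\label{th:fock}
Let $\varphi$ be admissible. There is $C_0=C_0(d,a,a')$ such that, for every nonempty closed $\Omega\subset\C^d$ and every $s\ge1$, the space $\calH_\varphi$ has a lift with the following property. Suppose that
\begin{equation}\label{eq:width}
\norm h_{L^2(\Omega_{C_0\sqrt s})}\le\tau\norm{Mh}+\frac{\norm h_A}{C_0\sqrt s}\qquad\text{for all }h\in\calH_A.
\end{equation}
Let $f$ have the form \eqref{eq:model}, with the $x_j$ and the support of $\mu_c$ in $\Omega$, and let $\norm{Mf-b}\le\epsilon$. Then every solution of $(\calP_\Gamma)$ satisfies
\begin{equation}\label{eq:CRT}
\norm{f-f_*}+\frac{\norm{f-f_*}_A}{\sqrt s}\le C_0\Big(\frac{\norm{\mu_c}_{TV}}{\sqrt s}+\tau\epsilon\Big).
\end{equation}
\end{theorem}

\begin{proof}
The constants in Proposition \ref{prop:lift} and Lemma \ref{lem:local} do not depend on $\chi$. So there is $r=C\sqrt s$ such that, for all these lifts, the bound on $\norm{P_Tk_x}$ in (i) holds with $E_0=\Omega_r$.

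Let $\chi$ be the convolution of $\min\{c\dist(\cdot,\Omega_{r+1}),\log\sqrt s\}$ with a fixed smooth probability density supported in the unit ball. For a small constant $c$, Proposition \ref{prop:lift} applies to $\chi$. The weight $\omega=e^\chi$ equals $1$ on $\Omega_r$. If $C_0$ is large, it equals $\sqrt s$ outside $E=\Omega_{C_0\sqrt s}$, and \eqref{eq:width} implies (ii). Theorem \ref{th:stable}, with $\sigma=\norm{\mu_c}_{TV}$, gives \eqref{eq:CRT}.
\end{proof}

\begin{remark}
The weight is needed only for the error in the full Hilbert norm. Exact recovery and the first two estimates of Theorem \ref{th:stable} hold under \eqref{eq:width} already for $\chi=0$. That lift depends on neither $\Omega$ nor $s$. In Bargmann space it is, up to a scalar, the explicit one of Example \ref{ex:root}. In $\calB_1$, changing the atomic norm by at most a factor of $2$ thus removes the obstruction of Proposition \ref{prop:fail}.
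\end{remark}

\section{Applications}\label{sec:app}

We verify \eqref{eq:width} in two settings. In both, $\Gamma$ is the lift of Theorem \ref{th:fock}.

\subsection{Sparse Recovery with Discrete Measurement Matrices}

\begin{definition}
A set $\Lambda\subset\C^d$ is a \emph{sampling set} for $\calH_\varphi$ if the number of its points in a unit ball is uniformly bounded and $\norm h\le C_\Lambda\norm h_{\ell^2(\Lambda)}$ for all $h\in\calH_\varphi$. A matrix $\Phi$ has the \emph{restricted isometry property of order $q$} if $\frac12\norm y_2^2\le\norm{\Phi y}_2^2\le\frac32\norm y_2^2$ for all $y$ with at most $q$ nonzero entries.
\end{definition}

Sampling sets exist for every admissible weight \cite{GHOR}. We fix one, and in this subsection constants may also depend on it.

\begin{theorem}\label{th:transfer}
There is an integer $C_1$ with the following property. Let $\Omega$ be compact and nonempty, and let $\Lambda_0=\Lambda\cap\Omega_{C_1\sqrt s}$. Let $\Phi\in\C^{m\times\Lambda_0}$ have the restricted isometry property of order $C_1s$, and put
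\[
Mf=\Phi\,(f(\lambda))_{\lambda\in\Lambda_0}.
\]
Then \eqref{eq:width}, and hence \eqref{eq:CRT}, holds with $\tau=C_1$. In particular, $(\calP_\Gamma)$ recovers every function that is $s$-sparse in $\Omega$ exactly from $Mf$.
\end{theorem}

\begin{proof}
We first localize the sampling inequality by conjugating with a slowly varying weight. Let $E=\Omega_{C_0\sqrt s}$ and $\varrho(z)=e^{-\alpha\dist(z,E)}$, with $0<\alpha\le\gamma/4$. For $h\in\calH_A$, put $h'=K*(\varrho h\nu)$. We have $|\varrho(w)-\varrho(z)|\le\varrho(w)\,\alpha|z-w|e^{\alpha|z-w|}$, so \eqref{eq:kernel} gives
\begin{align*}
|h'(z)-\varrho(z)h(z)|&=\Big|\int(\varrho(w)-\varrho(z))h(w)K_w(z)\,d\nu(w)\Big|\\
&\le C\alpha\int\varrho(w)|h(w)|e^{-\gamma|z-w|/2}dw.
\end{align*}
By Schur's test, $h'-\varrho h$ has norm at most $C\alpha\norm{\varrho h}_{L^2}$ both in $L^2$ and in $\ell^2(\Lambda)$. The sampling inequality for $h'$ now yields
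\[
\norm{\varrho h}_{L^2}\le C\norm{\varrho h}_{\ell^2(\Lambda)}+C\alpha\norm{\varrho h}_{L^2}.
\]
Fix $\alpha$ so small that the last term can be absorbed. By \eqref{eq:kernel}, we have $\norm h_{\ell^1(\Lambda)}\le C\norm h_A$. With $y=(h(\lambda))_{\lambda\in\Lambda_0}$, we conclude that
\begin{equation}\label{eq:locsamp}
\norm h_{L^2(E)}\le C\norm y_2+Ce^{-\alpha(C_1-C_0)\sqrt s}\norm h_A.
\end{equation}

Next, as in \cite{CRT}, split $y$ into blocks $y_0,y_1,\dots$ of $q=C_1s$ entries, in order of decreasing modulus. Then $\sum_{j\ge1}\norm{y_j}_2\le\norm y_1/\sqrt q$. The restricted isometry property gives $\norm{y_0}_2\le\sqrt2\norm{\Phi y}_2+\sqrt3\sum_{j\ge1}\norm{y_j}_2$. Hence
\[
\norm y_2\le\sqrt2\norm{\Phi y}_2+3\norm y_1/\sqrt q\le\sqrt2\norm{Mh}+C\norm h_A/\sqrt{C_1s}.
\]
Together with \eqref{eq:locsamp}, this proves \eqref{eq:width} for large $C_1$.
\end{proof}

The theorem applies to subsampled Fourier matrices, partial random circulant matrices and deterministic constructions alike \cite{FR,KMR}. It also determines the number of measurements.

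\begin{theorem}\label{th:count}
Let $\Omega$ be a closed ball of radius $R$, and let $1\le s\le R^2$.
\begin{itemize}
\item[(a)] Let $m\ge Cs\log(2+R^{2d}/s)$, and let $\Phi$ have independent entries $\pm m^{-1/2}$ with equal probabilities. Then the conclusion of Theorem \ref{th:transfer} holds with probability at least $1-2e^{-cm}$.
\item[(b)] Let $M:\calH_A\to\C^m$ be linear. Suppose that some map $\Delta$ satisfies $\norm{f-\Delta(Mf)}_A\le B\norm{\mu_c}_{TV}$ for all $f$ as in Theorem \ref{th:fock}. Then $m\ge c_Bs\log(2+R^{2d}/s)$, where $c_B>0$ depends only on $B,d,a,a'$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) We have $|\Lambda_0|\le CR^{2d}$. So $\Phi$ has the restricted isometry property of order $C_1s$ with the stated probability \cite[Theorem 9.2]{FR}.

(b) By \eqref{eq:kernel}, a coarse enough lattice contains points $x_1,\dots,x_N\in\Omega$ with $N\ge cR^{2d}$ and $\sum_{j\ne i}|K_{x_i}(x_j)|\le\frac12$ for all $i$. For $f_y=\sum y_iK_{x_i}$, we then have
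\[
\tfrac12\norm y_1\le\sum_j|f_y(x_j)|\le C\norm{f_y}_A.
\]
Given $Mf_y$, choose $y^\sharp\in\C^N$ to minimize $\norm{f_{y^\sharp}-\Delta(Mf_y)}_A$. Then $\norm{y-y^\sharp}_1\le CB\norm{y-y'}_1$ for every $y'$ with at most $s'=\min(s,N)$ nonzero entries. Any linear measurement on $\C^N$ that allows such an estimate has at least $c_Bs'\log(eN/s')$ rows \cite[Theorem 11.7]{FR}. Since $s'\ge cs$, the claim follows.
\end{proof}

\subsection{Random Window Radar Measurements}

A radar scene is a complex measure $\mu$ on the time-frequency plane $\C$. The echo of a waveform $g\in\calB_1$ is $\int W_zg\,d\mu(z)$. The Gaussian pulse $e_0$ considered in \cite{BFK} sees the scene at resolution $1$. We use a waveform that occupies a larger region of the plane and sees the scene at a finer resolution.

Fix an integer $L\ge2$ and put $t=(1-1/L)^{1/2}$. Let $G$ be the operator with $Ge_j=L^{-1/2}t^je_j$, so that $\norm G_{S_2}=1$. Let $\Pi$ be the orthogonal projection onto the span of $\{e_j\}_{j<L^2}$. With independent uniform signs $\xi_j$, define
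\[
\xi=\sum_{j<L^2}\xi_je_j,\qquad g=G\xi.
\]
Most of the energy of $g$ lies in the first $O(L)$ Hermite functions, so its time-bandwidth product is of order $L$.

We first show that the echo is a linear measurement of a signal in $\calB_2$. For $u,v\in\C$, put
\[
G_{u,v}=W_uGW_v^*,\qquad\zeta(u,v)=\sqrt L\,(u-tv,\ \bar v-t\bar u).
\]
The real-linear map $\zeta$ preserves Lebesgue measure, since $L(1-t^2)=1$. We will use the orthogonality relations \cite{Folland}: for trace class operators $Y$ on $\calB_1$,
\begin{equation}\label{eq:orth}
\int|\tr(W_u^*Y)|^2d\nu(u)=\norm Y_{S_2}^2.
\end{equation}

\begin{lemma}\label{lem:J}
There is a unitary map $J$ from $\calB_2$ onto the Hilbert--Schmidt operators on $\calB_1$ with $JK_{\zeta(u,v)}=G_{u,v}$. Moreover,
\begin{align}
\norm{(I-\Pi)W_vG}_{S_2}^2&\le2e^{-L/12}&&\text{for }|v|\le L/2,\label{eq:tail1}\\
\norm{\Pi W_vG}_{S_2}&\le e^{-|v|^2/(9L)}&&\text{for }|v|\ge3L.\label{eq:tail2}
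\end{align}
\end{lemma}

\begin{proof}
We have $GK_z=L^{-1/2}e^{-|z|^2/(2L)}K_{tz}$. Put $p=(1+t^2)v-2tu$. Using \eqref{eq:weyl} and substituting $z=y-v/2$, we find
\begin{align*}
\sprod{G_{u,v},G}&=\int\sprod{W_uGK_z,GW_vK_z}\,d\nu(z)\\
&=\frac1Le^{-|v|^2/(4L)-|u-tv|^2/2}\int e^{-|y|^2/L+i\im(p\bar y)}d\nu(y)\\
&=e^{-|v|^2/(4L)-|u-tv|^2/2-L|p|^2/4}=e^{-|\zeta(u,v)|^2/2}.
\end{align*}
Also $\im\sprod{\zeta(u',v'),\zeta(u,v)}=\im(u'\bar u)-\im(v'\bar v)$. By \eqref{eq:weyl}, the families $G_{u,v}$ and $K_{\zeta(u,v)}$ therefore have the same inner products, so $J$ exists as an isometry. By \eqref{eq:orth},
\begin{equation}\label{eq:slice}
\int|\sprod{X,G_{u,v}}|^2d\nu(u)=\norm{XW_vG}_{S_2}^2
\end{equation}
for every Hilbert--Schmidt operator $X$. Since $G$ has dense range, $J$ is onto.

Comparing matrix entries shows that $G^2$ is the expectation of the projection onto $K_w$, where $w$ is a centered complex Gaussian variable with $\mathbb E|w|^2=L-1$. For $x=1\pm1/(2L)$ and $y=1-(x-1)(L-1)$, it follows that
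\[
\sum_jx^j\norm{GW_v^*e_j}^2=\mathbb E\,e^{(x-1)|v+w|^2}=y^{-1}e^{(x-1)|v|^2/y}.
\]
We apply Markov's inequality. The plus sign gives $\norm{(I-\Pi)W_vG}_{S_2}^2\le2e^{|v|^2/L-L/3}$. The minus sign gives $\norm{\Pi W_vG}_{S_2}^2\le e^{L-|v|^2/(3L)}$. These imply \eqref{eq:tail1} and \eqref{eq:tail2}.
\end{proof}

Define the bounded operator $M:\calB_2\to\calB_1$, the real plane $\Omega$, and the signal belonging to a scene by
\[
Mh=(Jh)\xi,\qquad\Omega=\{\zeta(u,0):u\in\C\},\qquad f_\mu=\int K_{\zeta(z,0)}\,d\mu(z).
\]
Then $Mf_\mu$ is the echo of $g$. We have
\begin{equation}\label{eq:gram}
\sprod{K_{\zeta(z,0)},K_{\zeta(w,0)}}=e^{-(L-1/2)|z-w|^2+i\im(w\bar z)},
\end{equation}
so the restriction of $f_\mu$ to $\Omega$ is an image of the scene at resolution $L^{-1/2}$.

The probabilistic input is the following consequence of \cite[Theorem 1.4 and (2.1)]{KMR}. Let $\calA=-\calA$ be a set of matrices with Hilbert--Schmidt norm at most $1$ and operator norm at most $\delta$. Let $N(y)$ be its covering number at radius $y$ in the operator norm. If $\int_0^\delta\sqrt{\log N(y)}\,dy$ is below a small absolute constant, then
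\begin{equation}\label{eq:KMR}
\mathbb P\Big(\sup_{X\in\calA}\big|\norm{X\xi}^2-\norm X_{S_2}^2\big|>\tfrac14\Big)\le2e^{-c/\delta^2}.
\end{equation}

\begin{lemma}\label{lem:chaos}
There are absolute constants $c_1\in(0,1)$ and $L_0$ such that the following holds for $L\ge L_0$ and $q=c_1L/\log^4L$. With probability at least $1-2e^{-\log^4L}$, all $h\in\calB_2$ satisfy
\begin{equation}\label{eq:chaos}
\big|\norm{Mh}-\norm{(Jh)\Pi}_{S_2}\big|\le\tfrac12\norm{(Jh)\Pi}_{S_2}+4\norm h_A/\sqrt q.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: a finite dimensional estimate.} Consider the sets of $L^2\times L^2$ matrices
\begin{align*}
\calD&=\{\lambda\,\Pi G_{u,v}\Pi:|\lambda|=1,\ |u|,|v|\le3L\},\\
\calA&=\{X\in\sqrt q\,\conv\calD:\norm X_{S_2}\le1\}.
\end{align*}
Elements of $\calA$ have operator norm at most $\delta=\sqrt{q/L}$. The generator of $r\mapsto W_{rw}$ sends $e_j$ to $\bar w\sqrt{j+1}\,e_{j+1}-w\sqrt j\,e_{j-1}$. Hence $\norm{(W_w-I)\Pi}\le2L|w|$, and by \eqref{eq:weyl} the parametrization of $\calD$ is $CL$-Lipschitz. So $\calD$ has an $L^{-4}$-net with at most $L^C$ elements.

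We estimate $N(y)$ by Maurey's method. Put $p=\log L\ge2$. Elements of $\calD$ have $S_p$-norm at most $\norm G_{S_p}\le L^{1/p-1/2}=eL^{-1/2}$. The space $S_p$ has type $2$ with constant $C\sqrt p$ \cite{TJ}. Write a point of $\conv\calD$ as the mean of a random element of $\calD$, and average $n$ independent copies. By symmetrization, the expected error in operator norm is at most $C\sqrt{\log L/(nL)}$. Moving each copy to the net gives
\[
\log N(y)\le C(\delta/y)^2\log^2L\qquad\text{for }4\delta L^{-3}\le y\le\delta.
\]
For smaller $y$, we use the volume bound $\log N(y)\le2L^4\log(C\delta/y)$. Together,
\[
\int_0^\delta\sqrt{\log N(y)}\,dy\le C\delta\log^2L=C\sqrt{c_1}.
\]
For small $c_1$, the bound \eqref{eq:KMR} applies and is at most $2e^{-\log^4L}$. Outside this exceptional event,
\begin{equation}\label{eq:finite}
\big|\norm{X\xi}-\norm X_{S_2}\big|\le\tfrac12\big(\norm X_{S_2}+r/\sqrt q\big)\quad\text{for }r\ge0,\ X\in r\conv\calD,
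\end{equation}
because $X/\max(\norm X_{S_2},r/\sqrt q)\in\calA$ when $X\ne0$.

\emph{Step 2: averaging over the plane.} We may assume $\norm h_A<\infty$. Any measure representing $h$ gives $X=Jh=\int G_{u,v}\,d\eta(u,v)$, where $\eta$ has the same total variation. For $w\in\C$, put
\[
X_w=\Pi W_w^*X\Pi,\qquad r(w)=\int\theta(u-w)\,d|\eta|(u,v),
\]
where $\theta(u)=\min\{1,e^{L-|u|^2/(9L)}\}$. The matrix $X_w$ is an integral of unimodular multiples of $\Pi G_{u-w,v}\Pi$. The part with $|u-w|,|v|\le3L$ lies in $r(w)\conv\calD$. By \eqref{eq:tail2}, the rest has Hilbert--Schmidt norm at most $e^{-L}r(w)$. Since $\norm\xi=L$, the estimate \eqref{eq:finite} gives, for large $L$,
\[
\big|\norm{X_w\xi}-\norm{X_w}_{S_2}\big|\le\tfrac12\norm{X_w}_{S_2}+r(w)/\sqrt q.
\]
Now take $L^2(\nu)$-norms in $w$. By \eqref{eq:orth}, we have $\int\norm{\Pi W_w^*f}^2d\nu(w)=L^2\norm f^2$ for $f\in\calB_1$. So the functions $w\mapsto\norm{X_w\xi}$ and $w\mapsto\norm{X_w}_{S_2}$ have norms $L\norm{Mh}$ and $L\norm{X\Pi}_{S_2}$. Finally, $\int\theta^2d\nu=9L^2+9L/2$, so $r$ has norm at most $4L\norm\eta_{TV}$. Dividing by $L$ and taking the infimum over $\eta$ proves \eqref{eq:chaos}.
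\end{proof}

\begin{theorem}\label{th:radar}
There are absolute constants $c,C>0$ such that, if $1\le s\le cL/\log^4L$, the following statements hold with probability at least $1-2e^{-\log^4L}$.
\begin{itemize}
\item[(a)] For every scene $\mu=\sum_{j=1}^sc_j\delta_{z_j}+\mu_c$ on $\C$ and every $b$ within distance $\epsilon$ of its echo, each solution of $(\calP_\Gamma)$ satisfies
\[
\norm{f_\mu-f_*}\le C\big(\norm{\mu_c}_{TV}/\sqrt s+\epsilon\big).
\]
If $\mu_c=0$ and $\epsilon=0$, then $f_*=f_\mu$, and this determines the scene.
\item[(b)] For all $z_1,\dots,z_s\in\C$ and all coefficients $c_j$,
\[
C^{-1}\mathcal E\le\Big\|\sum_jc_jW_{z_j}g\Big\|^2\le C\mathcal E,
\]
where $\mathcal E=\sum_{j,l}c_j\bar c_l\,e^{-(L-1/2)|z_j-z_l|^2+i\im(z_l\bar z_j)}$.
\end{itemize}
\end{theorem}

\begin{proof}
For small $c$, the hypothesis forces $L$ to be large. Assume that \eqref{eq:chaos} holds, and let $E=\{\zeta(u,v):|v|\le L/2\}$. The coordinate $v=\sqrt L(\bar\zeta_2+t\zeta_1)$ is $\sqrt{2L}$-Lipschitz in $\zeta$ and vanishes on $\Omega$. Hence $\Omega_{C_0\sqrt s}\subset E$ for small $c$.

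Let $X=Jh$, so that $h(\zeta(u,v))=\sprod{X,G_{u,v}}$. Split $X=X\Pi+X(I-\Pi)$. We use the unitarity of $J$ for the first part, and \eqref{eq:slice} and \eqref{eq:tail1} for the second. With \eqref{eq:chaos}, this gives
\[
\norm h_{L^2(E)}\le\norm{X\Pi}_{S_2}+Le^{-L/24}\norm h\le2\norm{Mh}+9\norm h_A/\sqrt q.
\]
For small $c$ we have $q\ge81C_0^2s$, so \eqref{eq:width} holds with $\tau=2$. Theorem \ref{th:fock} gives the estimate in (a). A finite scene is determined by $f_\mu$ because kernel functions of $\calB_2$ at distinct points are linearly independent.

For (b), let $f=\sum c_jK_{\zeta(z_j,0)}$, so that $\norm f^2=\mathcal E$ by \eqref{eq:gram}. Apply (a) with $b=0$ and $\epsilon=\norm{Mf}$. The solution is $f_*=0$, so $\norm f\le C\norm{Mf}$. Conversely, \eqref{eq:chaos} and Proposition \ref{prop:bern} give $\norm{Mf}\le\frac32\norm f+C\sqrt{s/q}\,\norm f$.
\end{proof}

\begin{remark}
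The number of targets in (b) is optimal up to the logarithmic factor. Put $\mathcal N(f)=\sum_jj|\sprod{f,e_j}|^2$, and let $g$ be any waveform with $\norm g\le1$ and $\mathcal N(g)\le L$, as ours is. Suppose that the lower bound in (b) holds for some $s\le L^2$. Choose the $z_j$ in a disc of radius $C\sqrt L$ about the origin, from a lattice whose spacing is a large multiple of $L^{-1/2}$. Then $\mathcal E\ge\frac12\sum|c_j|^2$. So the frame operator of the vectors $W_{z_j}g$ dominates a constant multiple of a projection of rank $s$, which gives $\sum_j\mathcal N(W_{z_j}g)\ge cs(s-1)$. But $\mathcal N(W_{z_j}g)\le(\sqrt L+|z_j|)^2\le CL$, and hence $s\le CL$.
\end{remark}

\end{document}
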